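\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\lo}{\underline{P}}
\newcommand{\hi}{\overline{P}}

\title{The Exact Tractability Threshold of Economic Dispatch\\ with Kron's Transmission Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Economic dispatch is nonconvex when the matrix $\B$ in Kron's loss formula is indefinite. For matrices with nonnegative entries, we determine exactly where the problem becomes intractable. Let $\eta\ge1$ bound the price elasticity of each generator's supply, and let $\kappa=\eta\,(\text{largest penalty factor}-1)$. If $\kappa<1$ at a single balanced solution of the coordination equations, then that solution is the global optimum and no other balanced solution exists. A broadcast algorithm finds it to any accuracy in a number of rounds that is fixed in advance and does not depend on the number $N$ of generators. If $\kappa\le1+\delta$ at the optimum, with $\delta$ small, the best error attainable in polynomial time is $\Theta(\delta^3/\eta)$ in cost and power balance, and $\Theta(\delta)$ in the dispatch itself, unless $\mathrm{P}=\mathrm{NP}$. At the same threshold, the communication needed for an accurate dispatch jumps from nearly linear in $N$ to $\Omega(N^2)$ bits.
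\end{abstract}

\section{Introduction}
\subsection{Motivation and Literature Survey}
The economic dispatch problem (EDP) with transmission losses is traditionally solved through the coordination equations, which equalize the marginal costs multiplied by the penalty factors \cite{kirchmayer}. Both the classical penalty factor iteration \cite{hansen} and its consensus-based versions \cite{binetti} seek a solution of these equations. This is justified when the losses are convex, since the power balance can then be relaxed to a convex inequality; see \cite{leeshim} for separable losses. Without losses, the optimum can even be reached in fixed time by distributed algorithms \cite{chenli,baranwal}.

Tripathi, Jain and Behera \cite{source} sought a fixed-time guarantee for Kron's full loss formula, with the generated powers shared globally. They require $\B$ to have nonnegative entries but allow it to be indefinite, and the matrix in their example is indefinite. In place of convex losses, they assume strongly convex costs, incremental losses below one, and an eigenvalue inequality. Their model raises a basic question: how large may the incremental losses be, relative to the curvature of the costs, before a guarantee of global optimality becomes impossible?

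The available tools do not answer it. Convexity of the Lagrangian is sufficient for optimality, and so is convexity after a change of variables \cite{hidden}, but both must hold over the whole operating range. Global methods for nonconvex dispatch models \cite{ding,hoorebeeck} provide bounds without a polynomial running time. The NP-hardness of indefinite quadratic programming \cite{pardalos} does not say at what loss level the difficulty begins.

We show that there is a sharp threshold, and that it is decided by the penalty factors at the solution alone. The closest analogue that we know is the computational transition of the hard-core model \cite{weitz,sly}. As in that theory, the analysis reduces to the second iterate of a decreasing scalar map. We also borrow the two-sided iteration of order-reversing maps \cite{gouze}, power changes of variables \cite{hidden}, quadratic convexification on a box \cite{abb}, a multilinear formula for the independence number \cite{abello}, and a four-clique encoding of set disjointness adapted from \cite{censor}.

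\subsection{Contributions}
The threshold is $\kappa=1$, which corresponds to a largest incremental loss of $1/(1+\eta)$. The results are the following.
\begin{enumerate}
\item[i)] A balanced solution of the coordination equations with $\kappa\le1$ is globally optimal. If $\kappa<1$, it is the only balanced solution (Theorem~\ref{thm:global}). Nothing is assumed about the eigenvalues of $\B$ or the incremental losses at other dispatches.
\item[ii)] Below the threshold, a broadcast algorithm reaches accuracy $\gamma$ in $O(\log^2(1/\gamma))$ rounds, independently of $N$ (Theorem~\ref{thm:below}).
\item[iii)] At distance $\delta$ above the threshold, errors $O(\delta^3/\eta)$ in cost and balance and $O(\delta)$ in the dispatch are attainable in polynomial time (Theorem~\ref{thm:above}).
\item[iv)] Improving either order is NP-hard, and an accurate dispatch needs $\Omega(N^2)$ bits of communication (Theorem~\ref{thm:hard}). The hard instances have quadratic costs and, within the generator limits, meet the cost and loss assumptions of \cite{source}.
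\end{enumerate}

\subsection{Paper Structure}
Section~\ref{sec:prelim} sets up the problem and quotes three known results. Section~\ref{sec:main} gives the algorithm and proves the four theorems. Section~\ref{sec:example} works out two examples, and Section~\ref{sec:conclusion} concludes. One scalar lemma is proved in the Appendix.

\paragraph*{Notations}
Inequalities between vectors are componentwise, $x_+=\max\{x,0\}$, and $\|x\|_1=\sum_i|x_i|$. The all-ones vector is $\pmb{1}$. The independence number of a graph is denoted by $\iota$.

\section{Kron's Formula, Problem Description, and Preliminary Results}\label{sec:prelim}
\subsection{Transmission Losses}
Kron's formula gives the losses as $P_L=P^T\B P+\sum_i\B_{i0}P_i+\B_{00}$, where $P\in\mathbb{R}^N$ collects the generator outputs and $\B_{i0}<1$. We add $\B_{00}$ to the load and use $(1-\B_{i0})P_i$ as the $i$th variable. This preserves the cost and loss assumptions below, so from now on $P_L=P^T\B P$. The delivered power, the incremental losses and the delivery factors are
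\begin{equation*}
g(P)=\sum_iP_i-P^T\B P,\qquad \ell_i(P)=2(\B P)_i,\qquad d_i(P)=\frac{\partial g}{\partial P_i}=1-\ell_i(P).
\end{equation*}
The penalty factor of generator $i$ is $1/d_i(P)$.

\subsection{Problem Formulation}
Generator $i$ has limits $0<\lo_i\le\hi_i$ and a strictly convex, continuously differentiable cost $C_i$, with $C_i>0$ and $C_i'>0$ between these limits. Let $\X=\prod_i[\lo_i,\hi_i]$. The EDP is
\begin{equation}\label{edp}
\min_{P\in\X}\ C(P)=\sum_iC_i(P_i)\quad\text{subject to}\quad g(P)=D.
\end{equation}
We suppose that \eqref{edp} is feasible and that $D>\max\{0,g(\lo)\}$. Its value is $C^*$. A dispatch $P\in\X$ is \emph{balanced} if $g(P)=D$, and \emph{$\gamma$-optimal} if
\begin{equation*}
C(P)\le(1+\gamma)C^*\quad\text{and}\quad g(P)\ge(1-\gamma)D.
\end{equation*}
Any surplus in a $\gamma$-optimal dispatch can be removed by moving towards $\lo$, which lowers the cost.

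Define the supply curves and, for $\lambda>0$ and $P\ge0$, the response map by
\begin{equation*}
S_i(\pi)=\mathop{\arg\min}_{\lo_i\le p\le\hi_i}\{C_i(p)-\pi p\},\qquad T_\lambda(P)_i=S_i(\lambda d_i(P)).
\end{equation*}
The \emph{coordination equations} are $P=T_\lambda(P)$. They say that $C_i'(P_i)\le\lambda d_i(P)$ if $P_i>\lo_i$, and $C_i'(P_i)\ge\lambda d_i(P)$ if $P_i<\hi_i$. A solution $(P,\lambda)$ with $\lambda>0$, balanced or not, is called a \emph{stationary pair}. By Brouwer's theorem, $T_\lambda$ has a fixed point for every $\lambda>0$.

In statements about running time, the data are rational, and $C_i$ and $C_i'$ can be evaluated to any relative precision in polynomial time.

\subsection{Some Preliminary Results}
\begin{lemma}[{\cite[Ch.~5]{bental}}]\label{lem:ellipsoid}
Let $f_0,f_1$ be convex Lipschitz functions on a box, with values and gradients computable in polynomial time, and let $f_1\le0$ somewhere on the box. A point of the box with $f_1\le\xi$ and $f_0\le\min\{f_0:f_1\le0\}+\xi$ can be found in time polynomial in the input size, $\log(1/\xi)$, and the logarithms of the Lipschitz constants.
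\end{lemma}

\begin{lemma}[\cite{alimonti}]\label{lem:apx}
There is $c_0>0$ such that finding an independent set of size at least $(1-c_0)\iota$ in graphs of maximum degree $3$ is NP-hard.
\end{lemma}

\begin{lemma}[\cite{razborov}]\label{lem:disj}
Two parties who each hold a subset of an $M$-element set must exchange $\Omega(M)$ bits in the worst case to decide with probability $2/3$ whether the subsets intersect, even with shared randomness.
\end{lemma}

\section{Main Results}\label{sec:main}
The algorithm has an inner loop at a fixed price and an outer search over the price. Given $\delta,\beta\in(0,1)$, put $\zeta=\delta\beta/20$ and $K=\lceil\delta^{-1}\ln(4/\beta)\rceil$. Let $[\cdot]^\uparrow$ and $[\cdot]^\downarrow$ denote rounding up and down with relative error at most $\zeta$. At price $\lambda$, the inner loop is
\begin{equation}\label{inner}
\left\{
\begin{aligned}
&L^0=0,\qquad U^t=[T_\lambda(L^t)]^\uparrow,\qquad L^{t+1}=[T_\lambda(U^t)]^\downarrow\qquad(t=0,\dots,K),\\
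&U=U^K,\qquad L=L^{K+1},\qquad G=\sum_iU_i-\sum_i[L_i(\B L)_i]^\downarrow .
\end{aligned}
\right.
\end{equation}
The price is \emph{accepted} if $G\le(1+3\beta)D$.

The outer loop starts from $[\lambda_a,\lambda_r]=[\lambda_-,\lambda_+]$ and runs \eqref{inner} at the geometric mean of the endpoints, or at a close rational approximation of it. That price replaces $\lambda_a$ if it is accepted and $\lambda_r$ otherwise. Once $(\lambda_a/\lambda_r)^\eta\ge1-\beta$, the algorithm runs \eqref{inner} at $\lambda_a$ and returns the projection of $U$ on $\X$. The constants $\eta$ and $\lambda_\pm$ come from the following assumptions, which hold throughout.

\begin{assumption}[Communication]\label{as:net}
Generator $i$ knows its own cost, its limits and row $i$ of $\B$. In each round it may broadcast one number. All generators know $D$, $\eta$, the algorithm parameters, and prices $0<\lambda_-\le\min_iC_i'(\lo_i)$ and $\lambda_+>3\max_iC_i'(\hi_i)$. We write $R=\lambda_+/\lambda_-$.
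\end{assumption}

\begin{assumption}[Cost function]\label{as:cost}
For a constant $\eta\ge1$, each function $C_i'(p)\,p^{-1/\eta}$ is nondecreasing on $[\lo_i,\hi_i]$. For twice differentiable costs, this reads $pC_i''(p)\ge C_i'(p)/\eta$.
\end{assumption}

\begin{assumption}[$\B$-loss coefficients]\label{as:B}
The matrix $\B$ is symmetric and has nonnegative entries.
\end{assumption}

\begin{remark}
The broadcast channel is the global layer of \cite{source}; the cost functions are never transmitted. Every strongly convex cost with positive marginal cost satisfies Assumption~\ref{as:cost} for some $\eta$. For $C_i=c_ip^2+b_ip+a_i$ with $b_i\ge0$, one may take $\eta=\max_i(1+b_i/(2c_i\lo_i))$.
\end{remark}

The \emph{loss index} of $P\ge0$ is
\begin{equation*}
\kappa(P)=\eta\max_i\frac{2(\B P)_i}{d_i(P)}=\eta\Big(\max_i\frac1{d_i(P)}-1\Big),
\end{equation*}
with $\kappa(P)=\infty$ if some $d_i(P)\le0$. It is nondecreasing in $P$. The first expression is unchanged by the rescaling in Section~\ref{sec:prelim}, so it can be evaluated in the original variables.

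Since $g$ is quadratic, $g(Q)-g(P)=\sum_id_i(\frac{P+Q}2)(Q_i-P_i)$. This identity gives
\begin{gather}
0\le P\le Q\ \Longrightarrow\ \sum_id_i(Q)(Q_i-P_i)\le g(Q)-g(P)\le\|Q-P\|_1,\label{mono}\\
\kappa(Q)\le2\ \Longrightarrow\ \min_id_i(Q)\ge\tfrac13,\qquad\|Q\|_1\le\tfrac32g(Q),\qquad Q^T\B Q\le\tfrac12g(Q).\label{size}
\end{gather}

Four lemmas prepare the theorems. We write $\epsilon=1/\eta$, $d_i^*=d_i(P^*)$ and $\ell_i^*=\ell_i(P^*)$.

\begin{lemma}\label{lem:supply}
For $\pi>0$ and $\theta\in\mathbb{R}$, we have $\min\{1,\theta_+^\eta\}\le S_i(\theta\pi)/S_i(\pi)\le\max\{1,\theta_+^\eta\}$.
\end{lemma}
\begin{proof}
The function $S_i$ is positive and nondecreasing. Let $0<\pi<\pi'$, and suppose $p=S_i(\pi)<p'=S_i(\pi')$. Then $C_i'(p)\ge\pi$ and $C_i'(p')\le\pi'$. Assumption~\ref{as:cost} gives $(p'/p)^\epsilon\le C_i'(p')/C_i'(p)\le\pi'/\pi$, and both bounds follow.
\end{proof}

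\begin{lemma}\label{lem:kkt}
Every local minimizer $P^*$ of \eqref{edp} with $\kappa(P^*)<\infty$ belongs to a stationary pair $(P^*,\lambda^*)$. If $\kappa(P^*)\le2$, one can take $\lambda_-\le\lambda^*<\lambda_+$.
\end{lemma}
\begin{proof}
Since $P^*\ne\lo$, we can define $\lambda^*=\max\{C_i'(P_i^*)/d_i^*:P_i^*>\lo_i\}$. Let $i$ attain the maximum. Suppose that $P_j^*<\hi_j$ and $C_j'(P_j^*)/d_j^*<\lambda^*$. Then $j\ne i$, and lowering $P_i$ while raising $P_j$ along $g=D$ reduces the cost to first order. This is impossible, so the pair is stationary. The bounds on $\lambda^*$ follow from $\frac13\le d_i^*\le1$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\kappa>0$, $0<\alpha\le1$ and $\kappa(1+\alpha)\le2$. For $y\ge0$, put $\phi(y)=\alpha\,(1+\epsilon\kappa(1-y))_+^\eta$. Then:
\begin{enumerate}
\item[\emph{(R1)}] $\phi(\phi(b))\le1+\alpha\kappa^2(b-1)$ and $\phi(b)\ge\alpha-(b-1)$ for $b\ge1$.
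\item[\emph{(R2)}] $\phi\le e$, and $\phi$ is Lipschitz with constant $6$.
\item[\emph{(R3)}] If $\alpha=\kappa=1$, then $\phi(\phi(y))\ge y$ for $0\le y\le1$.
\item[\emph{(R4)}] With $h(x)=\int_1^x(t^\epsilon-1)\,dt$, we have, for all $x,y\ge0$,
\[F(x,y):=\eta h(x)+\eta h(y)+(x-1)(y-1)\ge0.\]
\end{enumerate}
\end{lemma}
The proof is in the Appendix. The next lemma shows that this scalar map controls $T_\lambda$ on the whole nonnegative orthant.

\begin{lemma}\label{lem:compare}
For any $\lambda>0$ and any fixed point $Q$ of $T_\lambda$, the output of \eqref{inner} satisfies
\begin{equation}\label{sandwich}
L\le Q\le U,\qquad G\ge g(Q)+\|U-Q\|_1.
\end{equation}
Suppose further that $(P^*,\lambda^*)$ is a stationary pair with $\kappa(P^*)\le\kappa$ and that $\lambda=\alpha^\epsilon\lambda^*$, where $\alpha,\kappa$ are as in Lemma~\ref{lem:scalar} and $q=\alpha\kappa^2<1$. Then
\begin{equation}\label{locate}
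\alpha P^*\le Q\le P^*.
\end{equation}
If in addition $q\le1-\delta$, then
\begin{equation}\label{enclose}
(\alpha-\beta)P^*\le L\le U\le(1+\beta)P^*.
\end{equation}
\end{lemma}
\begin{proof}
By Assumption~\ref{as:B}, $T_\lambda$ reverses order. Induction gives $L^t\le Q\le U^t$, and \eqref{sandwich} follows because $L^T\B L\le Q^T\B Q$.

Let $0\le a\le1\le b$ and $P\ge0$. If $P\le bP^*$, then $d_i(P)\ge d_i^*-(b-1)\ell_i^*\ge d_i^*(1+\epsilon\kappa(1-b))$. Likewise, if $P\ge aP^*$, then $d_i(P)\le d_i^*(1+\epsilon\kappa(1-a))$. Lemma~\ref{lem:supply} with $\pi=\lambda^*d_i^*$ now gives
\begin{equation}\label{envelope}
P\le bP^*\ \Rightarrow\ T_\lambda(P)\ge\phi(b)P^*,\qquad
P\ge aP^*\ \Rightarrow\ T_\lambda(P)\le\max\{1,\phi(a)\}P^*.
\end{equation}
Take the least $b\ge1$ with $Q\le bP^*$. Both parts of \eqref{envelope}, followed by (R1), give $b\le1+q(b-1)$. Hence $b=1$, and then $Q\ge\phi(1)P^*=\alpha P^*$. This is \eqref{locate}.

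For \eqref{enclose}, we claim that $U^t\le b_tP^*$, where $b_0=3$ and $b_{t+1}=1+q(b_t-1)+9\zeta$. For $t=0$, this follows from \eqref{envelope} and $(1+\zeta)e<3$. If it holds at $t$, then $L^{t+1}\ge aP^*$ with $a=(1-\zeta)\phi(b_t)\ge\phi(b_t)-\zeta$. By (R1) and (R2),
\[
(1+\zeta)\max\{1,\phi(a)\}\le1+q(b_t-1)+6\zeta+3\zeta,
\]
which proves the claim. Therefore $b_K-1\le2(1-\delta)^K+9\zeta/\delta\le19\beta/20$. Finally, (R1) gives $L\ge(\alpha-(b_K-1)-\zeta)P^*\ge(\alpha-\beta)P^*$.
\end{proof}

The first theorem draws global conclusions from the penalty factors at one point.

\begin{thm}\label{thm:global}
Let $(P^*,\lambda^*)$ be a stationary pair with $g(P^*)=D$ and $\kappa(P^*)\le\kappa$, where $0<\kappa\le1$.
\begin{enumerate}
\item[\emph{(i)}] $P^*$ minimizes $C-\lambda^*g$ over $\X$, and hence solves \eqref{edp}. If $\kappa<1$, it is the only minimizer.
\item[\emph{(ii)}] If $\kappa<1$, every stationary pair $(Q,\lambda)$ satisfies
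\begin{equation}\label{errorbound}
\|Q-P^*\|_1\le\frac8{1-\kappa}\,|g(Q)-D|,
\end{equation}
and $g(Q)\ge D$ if $\lambda>\lambda^*$.
\end{enumerate}
In particular, if $\kappa<1$, then $P^*$ is the only balanced solution of the coordination equations, and the only local minimizer of \eqref{edp} whose incremental losses are all below one.
\end{thm}
\begin{proof}
Write a dispatch as $Q_i=x_iP_i^*$ with $x_i=1+s_i$, and put
\[
m_i=P_i^*d_i^*,\qquad w_{ij}=2\B_{ij}P_i^*P_j^*,\qquad v_i=\frac1{m_i}\sum_jw_{ij}s_j .
\]
The weights $w_{ij}$ are symmetric and nonnegative. The bound on $\kappa(P^*)$ and direct expansion give
\begin{equation}\label{expand}
\eta\sum_jw_{ij}\le\kappa m_i,\qquad d_i(Q)=d_i^*(1-v_i),\qquad g(Q)-D=\sum_im_is_i\Big(1-\frac{v_i}2\Big).
\end{equation}

(i) If $x_i>1$, stationarity gives $C_i'(P_i^*)\ge\lambda^*d_i^*$. By Assumption~\ref{as:cost}, $C_i'(tP_i^*)\ge\lambda^*d_i^*t^\epsilon$ for $t\in[1,x_i]$. If $x_i<1$, the reverse inequality holds for $t\in[x_i,1]$. In either case, integration yields $C_i(Q_i)-C_i(P_i^*)\ge\lambda^*m_i(s_i+h(x_i))$. Using \eqref{expand} and $h\ge0$,
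\begin{align*}
\frac{C(Q)-C(P^*)}{\lambda^*}-(g(Q)-D)
&\ge\sum_im_ih(x_i)+\frac12\sum_{i,j}w_{ij}s_is_j\\
&\ge(1-\kappa)\sum_im_ih(x_i)+\frac12\sum_{i,j}w_{ij}F(x_i,x_j).
\end{align*}
This is nonnegative by (R4). It is positive if $\kappa<1$ and $Q\ne P^*$, since $h$ vanishes only at $1$.

(ii) Note that $d_i^*\ge\frac12$ for all $i$. If $\lambda\le\lambda^*$, then $Q\le P^*$ by \eqref{locate}, and \eqref{mono} gives $\|Q-P^*\|_1\le2(D-g(Q))$.

Now let $r=\lambda/\lambda^*>1$, and put
\[
\bar v=1-\frac1r\in(0,1),\qquad A_+=\sum_{s_i>0}m_is_i,\qquad A_-=\sum_{s_i<0}m_i|s_i|.
\]
Apply Lemma~\ref{lem:supply} with $\pi=\lambda^*d_i^*$ and $\theta=r(1-v_i)$. If $s_i>0$, then $\theta>1$, so $v_i<\bar v$. If $s_i<0$, then $\theta<1$, so $v_i>\bar v$, and
\[
1+s_i\ge\theta_+^\eta\ge(1-v_i)_+^\eta\ge1-\eta v_i .
\]
Summing over the generators whose output has fallen,
\[
A_-\le\eta\sum_{s_i<0}\sum_jw_{ij}s_j\le\eta\sum_{s_j>0}s_j\sum_iw_{ij}\le\kappa A_+ .
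\]
We have also shown that $s_iv_i\le s_i\bar v$ for every $i$. Hence \eqref{expand} gives
\[
g(Q)-D\ge\Big(1-\frac{\bar v}2\Big)(A_+-A_-)\ge\frac{1-\kappa}2A_+\ge0.
\]
Since $\|Q-P^*\|_1\le2(A_++A_-)\le4A_+$, this proves \eqref{errorbound}. The last statement follows from \eqref{errorbound} and Lemma~\ref{lem:kkt}.
\end{proof}

\begin{remark}
The optimality assertion in (i) extends to $\B=\B'+\B''$, where $\B'$ satisfies Assumption~\ref{as:B} and $\B''$ is positive semidefinite with entries of any sign. It suffices that $d_i^*>0$ and $2\eta(\B'P^*)_i\le d_i^*$, because the contribution of $\B''$ to $\sum w_{ij}s_is_j$ is nonnegative. The case $\B'=0$ is the classical convex criterion.
\end{remark}

\begin{thm}\label{thm:below}
Let $\delta,\gamma\in(0,1)$, and suppose that an optimal dispatch satisfies $\kappa(P^*)\le1-\delta$. With $\beta=\delta\gamma/24$, the algorithm returns $P\in\X$ with $\|P-P^*\|_1\le\gamma D$ after
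\[
O\Big(\frac1\delta\,\log\frac1\beta\,\log\frac{\eta\ln R}\beta\Big)
\]
rounds. Each broadcast number has $O(\log(1/\beta))$ significant bits.
\end{thm}
\begin{proof}
Take $\lambda^*$ from Lemma~\ref{lem:kkt}. We first show that every price $\lambda\le\lambda^*$ is accepted. Let $Q$ be a fixed point of $T_\lambda$. By \eqref{locate}, $Q\le P^*$, so $\kappa(Q)\le1-\delta$ and $g(Q)\le D$. We may therefore apply \eqref{enclose} with $(Q,\lambda)$ itself as the reference pair and $\alpha=1$. It gives
\[
(1-\beta)Q\le L\le Q\le U\le(1+\beta)Q.
\]
By \eqref{size}, $G\le g(Q)+\beta\|Q\|_1+3\beta Q^T\B Q\le(1+3\beta)D$, as claimed.

Thus $\lambda_a$ is always an accepted price and $\lambda_r>\lambda^*$. At termination, let $Q$ be a fixed point of $T_{\lambda_a}$. If $\lambda_a\le\lambda^*$, then $(\lambda_a/\lambda^*)^\eta\ge1-\beta$. Hence $(1-\beta)P^*\le Q\le U\le(1+\beta)P^*$, and $\|U-P^*\|_1\le\frac32\beta D$.

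If $\lambda_a>\lambda^*$, then $g(Q)\ge D$ by Theorem~\ref{thm:global}. Acceptance and \eqref{sandwich} give $(g(Q)-D)+\|U-Q\|_1\le3\beta D$. By \eqref{errorbound}, $\|U-P^*\|_1\le24\beta D/\delta=\gamma D$.

Projection on $\X$ does not increase the error. The algorithm tests $O(\log(\eta\ln R/\beta))$ prices, and each takes $2K+3$ rounds.
\end{proof}

Above the threshold, $T_{\lambda^*}$ may have many fixed points. However, Lemma~\ref{lem:compare} still applies at slightly lower prices, and this is enough to confine the optimum to a small box.

\begin{thm}\label{thm:above}
Let $0<\delta\le1/30$, and suppose that an optimal dispatch satisfies $\kappa(P^*)\le1+\delta$. In time polynomial in the input size, $\eta$ and $1/\delta$, one can compute
\begin{enumerate}
\item[\emph{(i)}] a dispatch $P\in\X$ with $\|P-P^*\|_1\le24\delta D$, and
\item[\emph{(ii)}] a $(400\,\delta^3/\eta)$-optimal dispatch.
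\end{enumerate}
\end{thm}
\begin{proof}
Run \eqref{inner} with $\beta=\delta$ at each price $\lambda_j=\frac12\lambda_-(1+\epsilon\delta)^j$, $j\ge0$, below $\lambda_+$. There are $O(\eta\delta^{-1}\ln R)$ such prices, and the supply curves can be evaluated by bisection. Take $\lambda^*$ from Lemma~\ref{lem:kkt} and put $\alpha_j=(\lambda_j/\lambda^*)^\eta$. Then $\alpha_0\le\frac12$ and $\alpha_{j+1}\le e^\delta\alpha_j$. So the last index $J$ with $\alpha_J\le1-3\delta$ has $\alpha_J\ge1-4\delta$.

For $j\le J$ and $\kappa=1+\delta$, we have $\kappa(1+\alpha_j)\le2$ and $\alpha_j\kappa^2\le1-\delta$. By Lemma~\ref{lem:compare}, the output $L$ satisfies
\begin{equation}\label{grid}
L\le P^*\quad\text{for }j\le J,\qquad L\ge(1-5\delta)P^*\quad\text{for }j=J.
\end{equation}

(i) Select the first index at which $g(L)\ge(1-8\delta)D$. Index $J$ passes this test by \eqref{mono}, \eqref{size} and \eqref{grid}. The selected $L$ therefore satisfies $L\le P^*$, and $\|P^*-L\|_1\le3(D-g(L))\le24\delta D$. Return its projection on $\X$.

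(ii) Consider first the index $J$. Since $(1+6\delta)(1-5\delta)\ge1$, the box
\[
\mathcal{Y}=\{P\in\X:L\le P\le(1+6\delta)L\}
\]
contains $P^*$. The bound on $\kappa(P^*)$ implies $(1+\epsilon)\ell_i^*\le(1+\delta)\epsilon$. Every $P\in\mathcal{Y}$ satisfies $P\le(1+6\delta)P^*$, and so
\begin{equation}\label{defect}
\ell_i(P)-\epsilon d_i(P)=(1+\epsilon)\ell_i(P)-\epsilon\le8\epsilon\delta .
\end{equation}

Use the variables $u_i=(P_i/L_i)^{1+\epsilon}\in[1,1+14\delta]$, in which $\mathcal{Y}$ is again a box. The cost is convex in $u$, because $dC_i/du_i$ is a positive constant times $C_i'(P_i)P_i^{-\epsilon}$. Along a straight line in $u$, put $z_i=\dot P_i/P_i$. Then $|z_i|\le|\dot u_i|$ and $\ddot P_i=-\epsilon P_iz_i^2$. From $-2z_iz_j\le z_i^2+z_j^2$ and \eqref{defect},
\[
\ddot g=-\epsilon\sum_id_iP_iz_i^2-2\sum_{i,j}\B_{ij}P_iP_jz_iz_j
\le\sum_iP_i(\ell_i-\epsilon d_i)z_i^2\le10\epsilon\delta\sum_iL_i\dot u_i^2 .
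\]
Consequently,
\[
\hat g=g+5\epsilon\delta\sum_iL_i(u_i-1)(1+14\delta-u_i)
\]
is concave in $u$. Since $\|L\|_1\le\frac32D$, we also have $g\le\hat g\le g+368\epsilon\delta^3D$.

Minimizing $C$ over $\mathcal{Y}$ subject to $\hat g\ge D$ is thus a convex program for which $P^*$ is feasible. Lemma~\ref{lem:ellipsoid}, with $\xi=\epsilon\delta^3\min\{D,C(\lo)\}$, gives a $369\epsilon\delta^3$-optimal dispatch.

As $J$ is unknown, run this procedure at every index, with a time limit that suffices in the convex case. Discard any output that is not in $\X$ or has $g<(1-400\epsilon\delta^3)D$, and return the cheapest of the rest. The output at $J$ is retained, so the result is $400\epsilon\delta^3$-optimal.
\end{proof}

If $\kappa(P^*)=1$, Theorem~\ref{thm:above} applies for every small $\delta$ and gives a fully polynomial approximation scheme. The last theorem shows that the threshold and both error orders are exact.

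\begin{thm}\label{thm:hard}
There is an absolute constant $c>0$ with the following property. Fix rational $\eta\ge1$ and $\delta\in(0,1]$. Consider instances with quadratic costs and $\kappa(P)\le1+\delta$ for all $P\in\X$.
\begin{enumerate}
\item[\emph{(i)}] Finding a $(c\,\delta^3/\eta)$-optimal dispatch is NP-hard.
\item[\emph{(ii)}] Finding a dispatch within $\|\cdot\|_1$-distance $c\,\delta D$ of an optimal one is NP-hard.
\item[\emph{(iii)}] Let $N$ be a multiple of $12$. Suppose that, with probability $2/3$, a protocol under Assumption~\ref{as:net} leaves each generator with its own coordinate of a dispatch within $\|\cdot\|_1$-distance $\delta D/(15N^2)$ of an optimal one. Then it broadcasts $\Omega(N^2)$ bits in the worst case, even with unlimited local computation.
\end{enumerate}
\end{thm}
\begin{proof}
Take a graph $(V,E)$ with $n$ vertices and degrees at most $\Delta$, where $\Delta\ge1$. Put
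\[
\sigma=\frac1{1+\eta},\qquad\omega=\frac\delta8,\qquad\tau=\frac\omega\Delta,\qquad e_v=1-\sigma-\sigma\tau\deg v .
\]
Each vertex $v$ has three generators. Generators $v$ and $v'$ have limits $[1,1+\omega]$, and $v''$ has output fixed at $1$. The losses and the load are
\[
P_L=\sigma\sum_vP_vP_{v'}+\sigma\tau\sum_{\{u,v\}\in E}P_uP_v+\sigma\tau\sum_v(\deg v)P_{v'}P_{v''},\qquad D=g(\pmb1)+\omega\sum_ve_v .
\]
The costs are $C_i(1+s)=1+\mu_is+\sigma s^2/2$, where $\mu_v=e_v-\sigma\omega(1+\tau)$ and $\mu_{v'}=\mu_{v''}=e_v-\sigma\omega$.

These instances belong to the stated class. Indeed, $\frac14<\mu_i\le1-\sigma=\eta\sigma$, so $pC_i''/C_i'\ge(1+s)/(\eta+s)\ge1/\eta$. On $\X$, every incremental loss is at most $\sigma(1+\omega)^2\le\sigma(1+\delta/3)$. Hence $\kappa(P)\le(3+\delta)/(3-\delta)\le1+\delta$. Moreover, $C^*\le4n$ and $D\le4n$, and one may take $\lambda_-=\frac14$ and $\lambda_+=4$.

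Write $P_v=1+\omega x_v$ and $P_{v'}=1+\omega y_v$, with $x,y\in[0,1]^V$. Expansion gives
\begin{align}
g(P)-D&=\omega\sum_ve_v(x_v+y_v-1)-\sigma\omega^2\Big(\sum_vx_vy_v+\tau\sum_{\{u,v\}\in E}x_ux_v\Big),\label{hardg}\\
C(P)-g(P)&=\text{const}+\sigma\omega^2\Big(\frac12\sum_v(x_v+y_v-1)^2-\tau f(x)\Big),\label{hardL}
\end{align}
where $f(x)=\sum_vx_v-\sum_{\{u,v\}\in E}x_ux_v$.

From any $x$, we can construct an independent set of size at least $f(x)$. First round the coordinates one at a time without decreasing $f$, which is affine in each of them. Then repeatedly delete an endpoint of a remaining edge, which does not decrease $f$ either. In particular, $f\le\iota$.

Conversely, let $x$ be the indicator of an independent set and let $y=\pmb1-x$. This dispatch is balanced by \eqref{hardg}, and it minimizes \eqref{hardL} over $\X$ if the set is maximum. It follows that every optimal dispatch minimizes \eqref{hardL} and has $f(x)=\iota$.

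(i) A $\gamma$-optimal dispatch has $C(P)-g(P)\le C^*-D+8\gamma n$. By \eqref{hardL}, $f(x)\ge\iota-8\gamma n/(\sigma\omega^2\tau)$. For $\Delta=3$, we have $\sigma\omega^2\tau\ge\delta^3/(3072\eta)$ and $\iota\ge n/4$. Thus $\gamma=c\delta^3/\eta$ yields an independent set of size at least $(1-10^5c)\iota$. Take $c=10^{-5}c_0$ and apply Lemma~\ref{lem:apx}.

(ii) Since $|\partial f/\partial x_v|\le\Delta$, a dispatch within distance $\gamma D$ of an optimal one satisfies
\begin{equation}\label{near}
f(x)\ge\iota-4\gamma n\Delta/\omega .
\end{equation}
For $\Delta=3$ and $\gamma=c\delta$, this is at least $(1-384c)\iota$, and Lemma~\ref{lem:apx} applies again.

(iii) Let $N=12k$ and $\Delta=n=4k$. Alice holds $X\subseteq\{1,\dots,k\}^2$, and Bob holds $Y\subseteq\{1,\dots,k\}^2$. Take four cliques $V_1,\dots,V_4$, each indexed by $1,\dots,k$, and add these edges:
\begin{itemize}
\item $i\in V_1$ to $j\in V_3$, and $i\in V_2$ to $j\in V_4$, whenever $i\ne j$;
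\item $i\in V_1$ to $j\in V_2$ whenever $(i,j)\notin X$;
\item $i\in V_3$ to $j\in V_4$ whenever $(i,j)\notin Y$.
\end{itemize}
Then $\iota=4$ if $X\cap Y\ne\emptyset$, and $\iota\le3$ otherwise.

Alice knows the private data of the generators of $V_1\cup V_2$, and Bob knows the rest. After exchanging $|X|$ and $|Y|$, both know $D$ and can simulate the protocol. With $\gamma=\delta/(15N^2)$, \eqref{near} gives $\iota-\frac14\le f(x)\le\iota$. They now exchange their coordinates of $x$ to $O(\log n)$ bits each, and then their partial sums of $f$. With these $O(n\log n)$ extra bits, they learn $f(x)$ within $\frac18$ and hence whether $\iota=4$. By Lemma~\ref{lem:disj}, the protocol used $\Omega(k^2)$ bits.
\end{proof}

\begin{remark}
In the construction, every maximal independent set gives a balanced stationary pair with $\lambda=1$, as the signs of the partial derivatives of \eqref{hardL} show. Both optimality and uniqueness in Theorem~\ref{thm:global} therefore fail for every $\kappa>1$. At the accuracy of part (iii), and for fixed $\delta,\eta,R$, Theorem~\ref{thm:below} uses only $O(N\log^3N)$ significant bits in total.
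\end{remark}

\begin{remark}
On $\X$, the hard instances have strongly convex costs and satisfy condition (A1) of \cite{source}. They also satisfy its eigenvalue condition (A2), since the lower bound on the marginal costs in that condition can be chosen arbitrarily small and positive. Those conditions thus do not make the EDP with generator limits tractable.
\end{remark}

\section{Worked Examples}\label{sec:example}
The transition is already visible with two generators. Let $P_L=P_1P_2$ and $C_i(p)=\frac23p^{3/2}$, with limits $[0.05,10]$, so that $\eta=2$. For $0.1<D<1$, the dispatch $P_1=P_2=p=1-\sqrt{1-D}$ is balanced and stationary, and its loss index is $2p/(1-p)$.
\begin{itemize}
\item For $D\le5/9$, the index is at most one, so this dispatch is globally optimal by Theorem~\ref{thm:global}. Convexity of the Lagrangian cannot give this range: at $D=5/9$, its Hessian is indefinite wherever $P_1P_2>1/9$.
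\item Unequal interior solutions of the coordination equations satisfy $P_1+P_2=1-w$, where $w=\sqrt{P_1P_2}<1/3$. They deliver $1-w-w^2$, so they appear exactly when $D$ passes $5/9$. At $D=11/16$, the outputs $(3\pm\sqrt5)/8$ cost $\sqrt5/6\approx0.373$, whereas the symmetric solution costs about $0.390$.
\end{itemize}

Next, take the four-generator system of \cite{source} and add the limits $20\le P_i\le300$ MW. Assumption~\ref{as:cost} holds with $\eta=2.06$. In the original variables, $2(\B P)_i\le0.279$ and $d_i\ge0.718$ on $\X$, so $\kappa\le0.81$. Theorems~\ref{thm:global} and~\ref{thm:below} therefore apply, although $\B$ is indefinite.

The dispatch reported in \cite{source} is not this optimum. There, $C_1'/d_1\approx34.1$ and $C_4'/d_4\approx37.1$, while the coordination equations require equal values. The algorithm of \cite{source} uses an approximation of the penalty factors, and none of our proofs relies on its analysis.

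\section{Conclusion}\label{sec:conclusion}
For Kron matrices with nonnegative entries and supply elasticities at most $\eta$, the EDP changes character when the largest incremental loss at the optimum crosses $1/(1+\eta)$. Below this value, the coordination equations have one balanced solution, which is globally optimal and can be found with little communication. Above it, the problem is NP-hard and needs quadratic communication in the worst case. The smallest error in cost and balance attainable in polynomial time grows as the cube of the excess.

The lower bounds necessarily use indefinite matrices, since positive semidefinite losses admit an exact convex relaxation. Two questions remain open: whether Theorem~\ref{thm:below} extends to sums of nonnegative and positive semidefinite matrices, and whether its round count can be attained while keeping exact power balance in every round.

\appendix
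\subsection{Proof of Lemma~\ref{lem:scalar}}
\begin{proof}
Put $\psi=\phi/\alpha$, so that $\psi(y)\le e^{\kappa(1-y)}$. The hypothesis $\kappa\le2/(1+\alpha)$ and the elementary inequality $\ln(1/\alpha)\ge2(1-\alpha)/(1+\alpha)$ give
\[
\alpha\kappa\le1,\qquad\alpha e^{\kappa(1-\alpha)}\le1.
\]
The function $ye^{\kappa(1-y)}$ increases on $[0,1/\kappa]$. Therefore
\begin{equation}\label{ypsi}
y\,\psi(y)\le1\qquad\text{for }0\le y\le\alpha .
\end{equation}
Wherever $\phi>0$, we have $\phi'=-\alpha\kappa\psi^{1-\epsilon}$. The map $\phi\circ\phi$ is Lipschitz. Apart from at most two points, its derivative is either zero or
\begin{equation}\label{second}
(\phi\circ\phi)'(x)=\alpha^2\kappa^2\Big(\frac{y\,\psi(y)}\alpha\Big)^{1-\epsilon},\qquad y=\phi(x).
\end{equation}

(R1) If $x\ge1$, then $y\le\alpha$, so \eqref{ypsi} bounds \eqref{second} by $\alpha^{1+\epsilon}\kappa^2\le\alpha\kappa^2$. Also, $\phi(\phi(1))=\alpha\psi(\alpha)\le1$. Integration gives the first inequality. For the second, Bernoulli's inequality gives $\phi(b)\ge\alpha-\alpha\kappa(b-1)$, and $\alpha\kappa\le1$.

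(R2) We have $\phi\le\phi(0)\le\alpha e^\kappa\le e^{\alpha\kappa}\le e$. Since $\psi(0)\ge1$ and $\kappa<2$, we also have $|\phi'|\le\kappa\phi(0)<6$.

(R3) If $\alpha=\kappa=1$, then $y\psi(y)\le ye^{1-y}\le1$ for all $y\ge0$. By \eqref{second}, $\phi\circ\phi$ is $1$-Lipschitz. It fixes $1$, so $\phi(\phi(y))\ge y$ for $y\le1$.

(R4) Take $\alpha=\kappa=1$ in $\phi$. The function $F$ is strictly convex in $x$, with $\partial F/\partial x=\eta(x^\epsilon-1)+y-1$. Its minimum over $x\ge0$ is therefore attained at $x=\phi(y)$. By the envelope theorem, for $y>0$,
\[
\frac d{dy}F(\phi(y),y)=\eta\Big[y^\epsilon-\big(1+\epsilon(1-\phi(y))\big)\Big].
\]
This has the sign of $y-\phi(\phi(y))$. It is nonpositive for $y\le1$ by (R3), and nonnegative for $y\ge1$ by (R1). Hence $F\ge F(1,1)=0$.
\end{proof}

\end{document}
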